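# ELF with Top-k: A Threefold Gain on the Downlink and a Polynomial Loss on the Uplink

Claude

*Autonomous unpublished manuscript*

## Abstract

The Error Feedback Langevin (ELF) algorithms of Karagulyan and Richtárik sample from a federated posterior using compressed messages. Their bounds are worse than those of Langevin Monte Carlo (LMC), but the authors expected the algorithms to be better. We determine how far this is true for Top-$k$ compression.

For every smooth dissipative target and every sparsifier, primal ELF has the same first-order bias as LMC with a rescaled step-size. The rescaling factor does not depend on the target. It follows that, at high accuracy, Top-$k$ sends fewer downlink coordinates than LMC. The gain tends to $3$ as $k/d\to0$, and no sparsifier gains more. We also reduce the non-asymptotic KL complexity from $\tilde{\mathcal O}(d/(\alpha^2\varepsilon))$ to $\tilde{\mathcal O}(d/(\alpha\sqrt\varepsilon))$ in this setting.

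For dual ELF the expectation fails. We construct two fixed smooth convex clients, with a standard Gaussian target, on which Top-$k$ is polynomially worse than LMC.

## 1 Introduction

In Bayesian federated learning, a server must sample from a posterior whose data are held by $n$ clients. The target is

$$\pi(x)\propto \exp(-F(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad x\in\mathbb R^d,$$

and only client $i$ can evaluate $\nabla F_i$. The main cost is communication.

Karagulyan and Richtárik (2023) combined LMC with error feedback. Their D-ELF compresses the gradients sent to the server, their P-ELF compresses the iterates sent to the clients, and their B-ELF does both. For Top-1, their communication bounds are worse than that of LMC by powers of $d$. They nevertheless expected ELF to outperform LMC, as error feedback outperforms gradient descent in practice. We prove three statements about this comparison.

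- P-ELF with a sparsifier has KL bias of order $\gamma^2$ in the step-size $\gamma$, in place of $\gamma$ (Theorem 1).
- Its total variation bias has an exact leading term (Theorem 2). The largest possible gain over LMC is a factor of $3$, which Top-$k$ attains as $k/d\to0$ (Corollary 2).
- D-ELF with Top-$k$ admits no such improvement. The known $1/\varepsilon$ complexity is nearly sharp on one fixed Gaussian instance (Theorem 3).

### 1.1 Langevin sampling

The Langevin diffusion $\mathrm dX_t=-\nabla F(X_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t$ leaves $\pi$ invariant. LMC is its Euler scheme

$$x_{\ell+1}=x_\ell-\gamma\nabla F(x_\ell)+\sqrt{2\gamma}\,Z_\ell,$$

with independent standard Gaussian vectors $Z_\ell$. The scheme is biased, and a smaller step reduces the bias at the price of more rounds. A method that sends $k$ coordinates per round with step $\gamma$ should therefore be compared with LMC at step $\gamma d/k$.

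### 1.2 Error feedback and Top-k

In EF21 (Richtárik et al., 2021) and EF21-P (Gruntkowska et al., 2023), the receiver keeps an estimate of a moving vector, and the sender compresses the difference between the two. Top-$k$ sends the $k$ entries of this difference that have the largest modulus.

In sampling, the difference consists mostly of accumulated Langevin noise. On the downlink this noise is isotropic whatever the target, which leads to a universal constant. On the uplink it is multiplied by the client's Hessian. Noisy coordinates can then keep a small but systematic error in another coordinate from being corrected.

### 1.3 Related work

The closest work is Karagulyan and Richtárik (2023), which builds on Vempala and Wibisono (2019) and Sun, Salim and Richtárik (2022). It covers all contractive compressors and assumes only Lipschitz gradients and a log-Sobolev inequality. Our upper bounds require more smoothness, dissipativity, and a sparsifying compressor.

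For uncompressed LMC, the first-order expansion of the bias goes back to Talay and Tubaro (1990). Mou et al. (2022) proved a KL bound of order $d^2\gamma^2T$ at time $T$. We borrow their idea of conditioning the drift error on the current position. Their integration by parts handles one Gaussian step, whereas our residual is accumulated over times selected by the noise itself. Pedrotti and Whalley (2026) obtain first-order Wasserstein bias for LMC on strongly log-concave targets without a Lipschitz Hessian.

The number $3$ is familiar in control theory. Åström and Bernhardsson (2002) showed that threshold sampling tracks a Brownian motion with one third of the mean squared error of periodic sampling. Sun, Polyanskiy and Uysal (2020) proved that thresholds are optimal using a fourth-moment identity, which we adapt in Proposition 1. Chen, Liao and Saeedi Bidokhti (2020) found a gain close to $3$ for many random walks sharing a channel. This literature also uses the fact that symmetric rules leave the sign of the error unbiased. It concerns tracking error, which is of order $\sqrt\gamma$ here. Our main step is to show that the *variance* of this error determines the order-$\gamma$ bias of a nonlinear sampler.

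In optimization, Berg Thomsen, Taylor and Dieuleveut (2026) give tight analyses of error feedback. A stationary Top-$k$ residual chain and its symmetry also appear in a recent study of federated inference (arXiv:2612.43280). Other dynamics can reduce the number of rounds in federated sampling (Liang et al., 2026). Our lower bounds concern the ELF algorithms only.

### 1.4 Structure of the paper

Section 2 gives the definitions and Section 3 recalls the algorithms. Section 4 states the results. Section 5 presents the main idea of the proofs, and Section 6 concludes. The full proofs are in the Appendix.

## 2 Problem setup

We write $|v|$ for the Euclidean norm and $v^j$ for the $j$-th coordinate. The vector $v_S$ agrees with $v$ on $S\subset\{1,\dots,d\}$ and vanishes elsewhere. For a random vector $\xi$ and $q\ge2$, let

$$\|\xi\|_q=(\mathbb E|\xi|^q)^{1/q},\qquad [\xi]_q=\Big(\frac1d\sum_j\mathbb E|\xi^j|^q\Big)^{1/q}.$$

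Then $[\xi]_q\le\|\xi\|_q\le\sqrt d\,[\xi]_q$. The positive constants $c,C$ may change from line to line.

### 2.1 Mathematical framework

Let $H_\pi(\nu)=\int\log(\nu/\pi)\,\mathrm d\nu$ be the KL divergence, $J_\pi(\nu)=\int|\nabla\log(\nu/\pi)|^2\mathrm d\nu$ the Fisher information, and $TV(\nu,\pi)=\frac12\|\nu-\pi\|_{L^1}$.

**Assumption 1.** The maps $\nabla F$ and $\nabla^2F$ are $L$-Lipschitz, the latter in operator norm, and $|\nabla F(0)|\le L\sqrt d$. For some $m_0,b_0>0$ and all $x,y$,

$$\langle\nabla F(x)-\nabla F(y),x-y\rangle\ge m_0|x-y|^2-b_0d.$$

The target satisfies the log-Sobolev inequality (LSI) $H_\pi\le J_\pi/(2\mu)$.

Convexity is not required. Examples include logistic regression with a Gaussian prior, and finite Gaussian mixtures with a common covariance.

A compressor $\mathcal Q$ is *contractive* if $\mathbb E|v-\mathcal Q(v)|^2\le(1-\alpha')|v|^2$ for all $v$ and some $\alpha'>0$. We study the contractive compressors that select coordinates. Throughout, $p=100$.

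**Definition 1 (Sparsifier).** A $k$-sparsifier with coefficient $\alpha\in(0,1]$ is a map $\mathcal Q(v)=v_S$. The set $S$ is drawn afresh at each call, from a law that depends measurably on $v$ and has the following properties.

1. The law is unchanged when $v$ is multiplied by a positive number or its entries change sign. Permuting the entries of $v$ permutes $S$ in law.
2. $\mathbb E|S|\le k$.
3. $\mathbb E\sum_{j\notin S}|v^j|^p\le(1-\alpha)\sum_j|v^j|^p$.

Condition 3 holds for some $\alpha>0$ exactly when $\mathcal Q$ is contractive. Indeed, both say that some entry comparable to the largest one is kept with probability bounded below.

Top-$k$, with ties broken uniformly, and Rand-$k$, which keeps a uniform subset of size $k$, are $k$-sparsifiers with the usual coefficient $\alpha=k/d$. The identity is a $d$-sparsifier.

## 3 The ELF algorithms

Both methods start from $x_0\sim\rho_0=\mathcal N(0,I_d)$ and iterate

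$$x_{\ell+1}=x_\ell-\gamma g_\ell+\sqrt{2\gamma}\,Z_\ell .$$

We denote by $\rho_\ell$ the law of $x_\ell$, and by $\nu_t$ the law of the Langevin diffusion started from $\rho_0$.

### 3.1 Dual compression: D-ELF

Client $i$ maintains an estimate $g_{i,\ell}$, which we initialize exactly:

$$g_{i,0}=\nabla F_i(x_0),\qquad g_{i,\ell+1}=g_{i,\ell}+\mathcal Q\big(\nabla F_i(x_{\ell+1})-g_{i,\ell}\big),\qquad g_\ell=\frac1n\sum_ig_{i,\ell}.$$

### 3.2 Primal compression: P-ELF

The clients maintain an estimate $w_\ell$ of the iterate:

$$w_0=x_0,\qquad w_{\ell+1}=w_\ell+\mathcal Q(x_{\ell+1}-w_\ell),\qquad g_\ell=\nabla F(w_\ell).$$

With the identity compressor, both methods reduce to LMC.

## 4 Convergence of the methods

### 4.1 An exact analysis of P-ELF

We begin with a non-asymptotic bound.

**Theorem 1.** *Under Assumption 1, run P-ELF with a sparsifier of coefficient $\alpha$. There are $c,C$ depending only on $L,m_0,b_0$ such that, for $\gamma\le c\alpha/d$ and $T=K\gamma$,*

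$$H_\pi(\rho_K)\le e^{-\mu T}H_\pi(\rho_0)+\frac{C(1+T)}{\mu}\,\frac{d^2\gamma^2}{\alpha^2}.$$

To identify the leading term of the bias, consider the residual $(x_\ell-w_\ell)/\sqrt{2\gamma}$ when there is no drift. It follows the *residual chain*

$$u_{\ell+1}=u_\ell+Z_\ell-\mathcal Q(u_\ell+Z_\ell),$$

which involves neither $F$ nor $\gamma$.

**Proposition 1.** *For every $k$-sparsifier, the residual chain has a unique invariant law. Let $u$ have this law, and set*

$$\Theta=1+\frac2d\,\mathbb E|u|^2 .$$

*There are $\lambda<1$ and $C$ such that, for all $j$ and $N$,*

$$\Big|\mathbb E[(u_N^j)^2\mid u_0]-\frac{\Theta-1}2\Big|\le C\lambda^N(1+|u_0|^2).\tag{1}$$

*Moreover, $\Theta\ge d/(3k)$. The identity has $\Theta=1$, and Rand-$k$ has $\Theta=2d/k-1$.*

**Proposition 2.** *Let $1\le k<d$. Top-$k$ minimizes $\Theta$ among the sparsifiers with $|S|\le k$ almost surely. For an absolute constant $C$, it satisfies*

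$$\Theta<\frac dk\qquad\text{and}\qquad\Theta\le\frac d{3k}\Big(1+C\,(k/d)^{1/5}\Big).$$

The target enters the bias through the function

$$\psi=\tfrac14|\nabla F|^2-\tfrac12\Delta F+\tfrac14\int\Delta F\,\mathrm d\pi .$$

Integration by parts gives $\int\psi\,\mathrm d\pi=0$. Since $\psi$ is unbounded, $c_F:=\frac12\int|\psi|\,\mathrm d\pi$ is positive.

**Theorem 2.** *Let Assumption 1 hold, and let $F$ be smooth with each derivative of order at least two bounded. Run P-ELF with any sparsifier. There are $\gamma_0,c,C$, depending on $F,d,\mathcal Q$, such that for $\gamma\le\gamma_0$ and $T=K\gamma\ge1$,*

$$\big\|\rho_K-\nu_T-\Theta\gamma\,\psi\pi\big\|_{L^1}\le C\gamma\big(\gamma^{1/8}\sqrt T+e^{-cT}\big).\tag{2}$$

*For each $\phi\in C_c^\infty(\mathbb R^d)$, there is also a bound that does not grow with $T$:*

$$\Big|\int\phi\,\big(\rho_K-\nu_T-\Theta\gamma\,\psi\pi\big)\Big|\le C_\phi\,\gamma\big(\gamma^{1/4}+e^{-cT}\big).\tag{3}$$

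LMC is the case $\Theta=1$. Thus, to first order, **P-ELF with step $\gamma$ samples the same distribution as LMC with step $\Theta\gamma$**. The target and the compressor contribute separate factors to the bias.

### 4.2 A lower bound for D-ELF

Write $x=(\bar x,z)\in\mathbb R^{d-1}\times\mathbb R$. Let $f(z)=e^{-1/z}$ for $z>0$ and $f(z)=0$ otherwise. Consider two clients with

$$F_1(x)=|\bar x|^2+2\int_0^zf,\qquad F_2(x)=z^2-2\int_0^zf.\tag{4}$$

Since $0\le f'\le4e^{-2}<1$, both are convex. They are smooth, their derivatives of order at least two are bounded, and the target is $\pi=\mathcal N(0,I_d)$.

**Theorem 3.** *Let $k\ge1$ and $d-k\ge3$. Run D-ELF with Top-$k$ on (4). There are $c,\gamma_0>0$, depending only on $d,k$, such that for all $\gamma\le\gamma_0$ and $K\ge4/\gamma$,*

$$\max_{K\le\ell\le K+\lceil1/\gamma\rceil}TV(\rho_\ell,\pi)\ \ge\ c\,\frac{\gamma^{\frac12+\frac1{d-k}}}{\log^4(1/\gamma)} .$$

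The instance does not depend on $\gamma$. The algorithm starts at the target with exact gradients, yet this error occurs in every subsequent window of the stated form. On the same instance, LMC and P-ELF have bias of order $\gamma$.

### 4.3 Discussion on the communication complexity

Like Karagulyan and Richtárik, we count transmitted coordinates and do not charge for their indices. Taking $T$ of order $\mu^{-1}\log(H_\pi(\rho_0)/\varepsilon)$ in Theorem 1 gives the following.

**Corollary 1.** *Under Assumption 1, P-ELF with a sparsifier reaches $H_\pi(\rho_K)\le\varepsilon$ in $K=\tilde{\mathcal O}\big(d/(\alpha\mu^2\sqrt\varepsilon)\big)$ iterations, for $\varepsilon\le1$.*

The earlier bound is $\tilde{\mathcal O}(d/(\alpha^2\mu^2\varepsilon))$. For Top-1, the downlink cost falls from $d^3/\varepsilon$ to $d^2/\sqrt\varepsilon$.

For the exact comparison, fix horizons $T_\varepsilon\to\infty$ with $T_\varepsilon=\mathcal O(\log(1/\varepsilon))$ and $TV(\nu_{T_\varepsilon},\pi)=o(\varepsilon)$. One such choice is $T_\varepsilon=2\mu^{-1}\log(1/\varepsilon)$. For a sufficiently small fixed $\gamma_1$, let $\gamma_\varepsilon$ be the supremum of the steps $\gamma\le\gamma_1$ such that $TV(\rho_{\lceil T_\varepsilon/\gamma\rceil},\pi)\le\varepsilon$. The downlink cost of a $k$-sparsifier is $kT_\varepsilon/\gamma_\varepsilon$.

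**Corollary 2.** *Under the assumptions of Theorem 2, $\gamma_\varepsilon\sim\varepsilon/(\Theta c_F)$. Hence, for every such target,*

$$\lim_{\varepsilon\to0}\frac{\text{downlink cost of P-ELF}}{\text{downlink cost of LMC}}=\frac{k\Theta}d\ \ge\ \frac13 .$$

*For Top-$k$ with $k<d$, the limit is less than $1$, and it tends to $1/3$ as $k/d\to0$.*

**Table 1.** Bias in total variation, and cost on the compressed link relative to LMC as $\varepsilon\to0$.

| Method | Bias | Relative cost |
|---|---|---|
| LMC | $c_F\gamma$ | $1$ |
| P-ELF, Rand-$k$ | $(2d/k-1)\,c_F\gamma$ | $2-k/d$ |
| P-ELF, Top-$k$, $k/d\to0$ | $(1+o(1))\frac d{3k}\,c_F\gamma$ | $1/3+o(1)$ |
| P-ELF, any $k$-sparsifier | at least $\frac d{3k}\,c_F\gamma$ | at least $1/3$ |
| D-ELF, Top-$k$, instance (4) | $\tilde\Omega\big(\gamma^{1/2+1/(d-k)}\big)$ | unbounded |

The uplink of P-ELF is dense, so this gain concerns the downlink. Suppose, however, that each $F_i$ is a sum of functions of single coordinates. Then $\nabla F_i(w_\ell)$ changes in at most $k$ entries per round, and B-ELF with Top-$k$ on both links coincides with P-ELF. In that case the gain applies to the total communication.

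For D-ELF, Theorem 3 and Pinsker's inequality show that a step $\gamma\le\gamma_0$ keeps the KL error below $\varepsilon$ only if

$$\gamma^{-1}=\tilde\Omega\big(\varepsilon^{-1+2/(d-k+2)}\big).$$

Here $\gamma^{-1}$ is the number of rounds per unit of diffusion time. LMC needs only $\mathcal O(\varepsilon^{-1/2})$ such rounds. So the exponent in the known $1/\varepsilon$ bound for D-ELF cannot be replaced by a smaller one valid in all dimensions, even for Top-1 and a Gaussian target.

## 5 General scheme of the proofs

For $t\in[\ell\gamma,(\ell+1)\gamma)$, put $g(t)=g_\ell$ and $w(t)=w_\ell$. Interpolate the iterates by

$$\mathrm dy(t)=-g(t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad y(\ell\gamma)=x_\ell .$$

Let $\rho(t)$ be the law of $y(t)$. Between grid times, for any drift that is frozen during each step,

$$\frac{\mathrm d}{\mathrm dt}H_\pi(\rho(t))\le-\frac34J_\pi(\rho(t))+\mathbb E|r(t)|^2,\qquad r(t)=\mathbb E\big[\nabla F(y(t))-g(t)\mid y(t)\big].\tag{5}$$

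This is established in the proof of Lemma 1 of Karagulyan and Richtárik (2023), whose last step removes the conditional expectation. We keep it.

For P-ELF, let $e(t)=y(t)-w(t)$. Let $\tau_j\le t$ be the last time at which coordinate $j$ was sent, with $\tau_j=0$ if there is none. Then $e^j(t)=y^j(t)-y^j(\tau_j)$.

Now reflect the $j$-th coordinate of the path after time $\tau_j$. This reverses $e^j(t)$. It changes no message, and therefore no gradient, so its effect on the likelihood is explicit. Define

$$a^j(t)=\frac12\int_{\tau_j}^tg^j(s)\,\mathrm dy^j(s),\qquad M(t)=-x_0-\frac1{\sqrt2}\int_0^t\nabla^2F(w(s))\,\mathrm dB_s .$$

The first integral is a finite sum.

**Lemma 1 (Reflection).** *Fix $t$ off the grid and omit it from the notation. Let $\chi$ be a measurable function of $w$ and $(e^i)_{i\ne j}$, of at most linear growth. Then*

$$\mathbb E[e^j\chi]=-\mathbb E[e^j\chi\tanh a^j].\tag{6}$$

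*Moreover,*

$$\mathbb E\big(\mathbb E[e^j\mid y]\big)^2\le2\,\mathbb E\big[(e^j)^4(M^j)^2\big]+4\,\mathbb E\big[(e^j)^2\tanh^2a^j\big].\tag{7}$$

Inequality (7) shows that $r(t)$ has order $\gamma$, although $e(t)$ has order $\sqrt\gamma$. This gives Theorem 1. Since $a^j$ is close to $g^je^j/2$, identity (6) turns the terms of the bias that are linear in $e$ into quadratic ones. Their averages depend on the compressor only through $\Theta$, which gives Theorem 2.

For Theorem 3, consider the moment when $z$ enters the region where $f$ vanishes. The server may still hold a positive stale value $\delta$ of $f(z)$. Top-$k$ corrects it only when $d-k$ noisy coordinates are all smaller than $\delta$, which has probability of order $(\delta/\sqrt\gamma)^{d-k}$ per step. So a value $\delta=\gamma^{1/2+1/(d-k)}$ survives for about $1/\gamma$ steps.

## 6 Conclusion

We compared ELF with LMC at equal accuracy. On the downlink, Top-$k$ wins for every target covered by Theorem 2. Its gain approaches $3$, the limit for all sparsifiers. On the uplink, the same compressor can lose almost half an order of accuracy.

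### 6.1 Future work

The leading term in Theorem 2 is exact in $d$ and $k$, but we have not tracked the dimension in the remainder. It would be useful to know how small $\varepsilon$ must be for the gain to appear. Our barrier also leaves open the compressors that rescale the entries they send, or that use knowledge of the target to favor some coordinates.

## A Proofs of the propositions

### A.1 Proof of Proposition 1

Contractivity gives $\mathbb E[|u_1|^2\mid u_0]\le(1-\alpha')(|u_0|^2+d)$. For $u_0$ in any fixed ball, the law of $u_0+Z_0$ dominates a fixed multiple of the uniform law on the unit ball. Applying the compressor gives a common minorant for the laws of $u_1$.

By Harris' theorem (Hairer and Mattingly, 2011), these two conditions give a unique invariant law and geometric convergence for all functions bounded by $1+|u|^2$. Uniqueness makes this law exchangeable, and (1) follows.

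Since $|v-\mathcal Q(v)|\le|v|$, contractivity also gives, for every $q\ge2$,

$$\|u_{\ell+1}\|_q\le(1-\alpha')^{1/q}\big(\|u_\ell\|_q+\|Z_\ell\|_q\big).\tag{8}$$

So the invariant law has all moments.

Let $v=u+Z$ in stationarity. Then $v_{S^c}$ has the law of $u$. Subtracting the moments of $u$ from those of $v$ gives

$$\mathbb E\sum_{j\in S}(v^j)^2=d,\qquad\mathbb E\sum_{j\in S}(v^j)^4=6\,\mathbb E|u|^2+3d=3d\,\Theta .$$

By Cauchy–Schwarz, $d^2\le\mathbb E|S|\cdot3d\,\Theta$, so $\Theta\ge d/(3k)$.

For the identity, $u=0$. For Rand-$k$, solve $\mathbb E|u|^2=(1-k/d)(\mathbb E|u|^2+d)$. ∎

### A.2 Proof of Proposition 2

**Comparison with other schedules.** A *schedule* is a process $\tilde u_{\ell+1}=(\tilde u_\ell+Z_\ell)_{S^c}$ in which $|S|\le k$ and $S$ may depend on anything but the future noise.

For the Top-$k$ chain, put $V_N(u)=\mathbb E[|u_N|^2\mid u_0=u]$. We claim that $V_N$ is a symmetric, coordinatewise nondecreasing function of $(|u^1|,\dots,|u^d|)$. This is true for $V_0$. If it is true for $V_N$, then deleting the largest entries minimizes $V_N$, so

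$$V_{N+1}(u)=\mathbb E\min_{|S|\le k}V_N\big((u+Z)_{S^c}\big).$$

The claim follows for $V_{N+1}$, because $|u^j+Z^j|$ is stochastically increasing in $|u^j|$.

By the same formula, $\mathbb EV_{N-\ell}(\tilde u_\ell)$ is nondecreasing in $\ell$ for every schedule. Start the schedule from the invariant law of Top-$k$. Then, for every $N$, the value of $\Theta$ for Top-$k$ satisfies

$$d\,\Theta\le d+2\,\mathbb E|\tilde u_N|^2.\tag{9}$$

Letting $N\to\infty$ and using (1) proves minimality.

**The bound $\Theta<d/k$.** Write $d=mk+r$ with $0\le r<k$. Reset the coordinates cyclically, $k$ at a time, for many steps. Just before the last reset, the coordinates are independent centered Gaussians. There are $k$ of each variance $1,\dots,m$, and $r$ of variance $m+1$. Resetting the $k$ oldest gives

$$d+2\,\mathbb E|\tilde u_N|^2=d+km(m-1)+2rm=\frac{d^2}k+r-\frac{r^2}k .$$

If $r=0$, using Top-$k$ in the last step lowers this value strictly.

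If $r>0$, pair the $r$ coordinates of variance $m+1$ with the $r$ coordinates of variance $m$ that would not be reset. In the last step, reset the member of each pair with the larger modulus. For independent standard Gaussians $X,Y$, each pair lowers $\mathbb E|\tilde u_N|^2$ by

$$\mathbb E\big(mY^2-(m+1)X^2\big)_+\ge\mathbb E(Y^2-2X^2)_+=\frac{\sqrt2-\arctan(1/\sqrt2)}{2\arctan1}=0.508\ldots$$

The expectation is computed in polar coordinates. It exceeds $1/2$, so (9) gives $\Theta<d/k$.

**The limit $1/3$.** First let $k=1$ and let $d$ be large. Put

$$N=\lceil\sqrt d\,\rceil,\qquad N_1=d^2N,\qquad\theta^2=(1+d^{-1/5})\,d .$$

Write $Z_\ell=W_{\ell+1}-W_\ell$ for a Brownian motion $W$. Let $U^j$ follow the increments of $W^j$ inside $(-\theta,\theta)$ and jump to $0$ on hitting $\pm\theta$. Call such a jump a *request*. Start the $U^j$ independently from their stationary density $(\theta-|x|)_+/\theta^2$. Then $\mathbb E(U_t^j)^2=\theta^2/6$, and each coordinate makes requests at mean rate $\theta^{-2}$.

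Cut time into frames of length $N$. In each frame, our schedule resets, one per step, the coordinates that made a request in the previous frame. Any excess is dropped.

The number of requesting coordinates in a frame is binomial with mean at most $N/(1+d^{-1/5})$. By Chernoff's bound, it exceeds $N$ with probability at most $\exp(-cd^{1/10})$. Also, a given coordinate makes no request in $[0,N_1-N]$ with probability at most $Ce^{-cd}$. So, outside an event of probability $Cd^2\exp(-cd^{1/10})$, nothing is dropped and every coordinate is reset by time $N_1$.

Outside that event, let $s$ be the last request of coordinate $j$ in $[0,N_1-N]$. Its last reset up to time $N_1$ occurs at some $s'\in(s,s+2N]$, and

$$\tilde u^j_{N_1}-U^j_{N_1-N}=(W^j_{N_1}-W^j_{N_1-N})-(W^j_{s'}-W^j_s).$$

The largest oscillation of $W^j$ over subintervals of $[0,N_1]$ of length $2N$ has $L^2$ norm at most $C\sqrt{N\log d}$.

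On the exceptional event, use $|\tilde u_{N_1}^j|\le|\tilde u_0^j|+2\max_{t\le N_1}|W_t^j|$. By (8), the fourth moment of this bound is polynomial in $d$, so the event contributes $o(1)$. Therefore

$$\|\tilde u_{N_1}^j\|_2\le\theta/\sqrt6+C\sqrt{N\log d}.$$

By (9), $\Theta\le d/3+Cd^{4/5}$. Enlarging $C$ covers all $d$.

For general $k$, split the coordinates into $k$ nonempty groups of size at most $\lceil d/k\rceil$ and run Top-1 in each. Apply (9) to this schedule and let the horizon tend to infinity. ∎

## B Proofs of the main theorems

### B.1 Some technical lemmas

Put $h=\gamma/\alpha$. Lemmas 2 and 3 hold under the assumptions of Theorem 1, with constants depending only on $L,m_0,b_0$.

**Lemma 2.** *For all $t$, we have $\|y(t)\|_p+\|g(t)\|_p\le C\sqrt d$ and $[e(t)]_p\le C\sqrt h$.*

**Lemma 3.** *With products and $\tanh$ taken coordinatewise,*

$$\big[\tanh a(t)-\tfrac12g(t)e(t)\big]_4\le C(dh)^{3/4},\qquad[\tanh a(t)]_4\le C\sqrt{dh}.$$

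Lemmas 4 and 5 hold under the assumptions of Theorem 2, with constants depending on $F,d,\mathcal Q$. For a vector field $\Phi$ and $t\in(\ell\gamma,(\ell+1)\gamma)$, define

$$D_t(\Phi)=\mathbb E\big\langle\nabla F(y(t))-g(t),\Phi(y(t))\big\rangle,\qquad\vartheta(t)=(\Theta-1)\gamma+2(t-\ell\gamma).$$

The function $\vartheta$ has period $\gamma$ and mean $\Theta\gamma$.

**Lemma 4.** *If $\Phi$ and its first two derivatives are bounded by $1$, then*

$$\Big|D_t(\Phi)-\vartheta(t)\int\langle\nabla\psi,\Phi\rangle\,\mathrm d\pi\Big|\le C\gamma\big(\gamma^{1/4}+e^{-ct}\big).$$

Let $P_s$ be the semigroup of the Langevin diffusion and $\mathcal A=\Delta-\nabla F\cdot\nabla$ its generator.

**Lemma 5.** *Let $\phi\in C_c^\infty$ with $|\phi|\le1$. For $i=1,2,3$,*

$$\|\nabla^iP_s\phi\|_\infty\le C(1\wedge s)^{-i/2}e^{-cs}\qquad\text{and}\qquad\|\nabla^iP_s\phi\|_\infty\le C_\phi e^{-cs}.$$

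We also use the following inequality for probability measures $P,P'$:

$$|\mathbb E_P\xi-\mathbb E_{P'}\xi|^2\le2\big(\mathbb E_P\xi^2+\mathbb E_{P'}\xi^2\big)\,H_{P'}(P).\tag{10}$$

It follows from Cauchy–Schwarz and $\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2\le H_{P'}(P)$.

### B.2 Proof of Theorem 1

Each row of $\nabla^2F$ has norm at most $L$. The Burkholder–Davis–Gundy (BDG) inequality therefore gives $[M(t)]_4\le C\sqrt{1+t}$. Sum (7) over $j$, and apply Hölder's inequality with Lemmas 2 and 3:

$$\mathbb E\big|\mathbb E[e\mid y]\big|^2\le2d\,[e]_8^4\,[M]_4^2+4d\,[e]_4^2\,[\tanh a]_4^2\le C(1+t)d^2h^2 .$$

By Taylor's formula, $|\nabla F(y)-\nabla F(w)-\nabla^2F(y)e|\le L|e|^2/2$. Also, $\mathbb E|e|^4\le Cd^2h^2$. Hence

$$\mathbb E|r(t)|^2\le C(1+t)d^2h^2.\tag{11}$$

Insert this into (5), apply LSI, and integrate. ∎

### B.3 Proof of Theorem 2

Take $\phi\in C_c^\infty$ with $|\phi|\le1$. Itô's formula for $P_{T-t}\phi(y(t))$ gives

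$$\int\phi\,(\rho_K-\nu_T)=\int_0^TD_{T-s}(\nabla P_s\phi)\,\mathrm ds .$$

Define

$$\beta(s)=\int\langle\nabla\psi,\nabla P_s\phi\rangle\,\mathrm d\pi=-\int\phi\,P_s\mathcal A\psi\,\mathrm d\pi .$$

The functions $\psi,\mathcal A\psi,\mathcal A^2\psi$ have polynomial growth and mean zero under $\pi$. LSI implies a spectral gap of at least $\mu$. So $|\beta(s)|+|\beta'(s)|\le Ce^{-\mu s}$, and $\int_0^\infty\beta=\int\phi\psi\,\mathrm d\pi$. Averaging $\vartheta$ over each period yields

$$\int_0^T\vartheta(T-s)\beta(s)\,\mathrm ds=\Theta\gamma\int\phi\psi\,\mathrm d\pi+\mathcal O(\gamma^2+\gamma e^{-\mu T}).$$

It remains to integrate $R(s)=|D_{T-s}(\nabla P_s\phi)-\vartheta(T-s)\beta(s)|$. Lemmas 4 and 5 give

$$R(s)\le C\gamma\big(\gamma^{1/4}+e^{-c(T-s)}\big)(1\wedge s)^{-3/2}e^{-cs}.\tag{12}$$

Put $\eta=\max\{\gamma^{1/4},e^{-cT/2}\}\le1$. By (12), $\int_\eta^TR\le C\gamma\sqrt\eta$.

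For $s\le\eta$, write $D_t(\Phi)=\mathbb E\langle r(t),\Phi(y(t))\rangle$. Then (11) and Lemma 5 give $R(s)\le C\gamma\sqrt{T/s}$, so $\int_0^\eta R\le C\gamma\sqrt{T\eta}$.

None of these constants depends on $\phi$. Taking the supremum over $\phi$ and decreasing $c$ proves (2).

For fixed $\phi$, the second bound of Lemma 5 removes the factor $(1\wedge s)^{-3/2}$ from (12). Integrating over $[0,T]$ then proves (3). ∎

### B.4 Proof of Corollary 2

Choose $\phi\in C_c^\infty$ with $\int\phi\psi\,\mathrm d\pi>0$, and let $K=\lceil T_\varepsilon/\gamma\rceil$. If $\gamma_1$ is small enough, (3) gives $TV(\rho_K,\pi)\ge c\gamma-o(\varepsilon)$, uniformly in $\gamma\le\gamma_1$. So $\gamma_\varepsilon=\mathcal O(\varepsilon)$.

For $\gamma=\mathcal O(\varepsilon)$, (2) gives $TV(\rho_K,\pi)=\Theta c_F\gamma+o(\varepsilon)$. Thus $\gamma_\varepsilon\sim\varepsilon/(\Theta c_F)$. The remaining claims follow from Propositions 1 and 2. ∎

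### B.5 Proof of Theorem 3

The notation of this proof is local. Constants depend only on $d,k$, and $\gamma$ is small.

The gradient of the second client has at most one nonzero entry, so it is transmitted exactly. Write $g_{1,\ell}=2(\bar w_\ell,\beta_\ell)$. Then $\beta_\ell\in[0,1]$ is the last transmitted value of $f(z)$. Put

$$e_\ell=\big(\bar x_\ell-\bar w_\ell,\ f(z_\ell)-\beta_\ell\big),\qquad v_\ell=\big(\bar x_\ell-\bar w_{\ell-1},\ f(z_\ell)-\beta_{\ell-1}\big).$$

We have $g_\ell=x_\ell-e_\ell$ and $e_\ell=v_\ell-\mathcal Q(v_\ell)$. Since $f$ is $1$-Lipschitz,

$$|e_{\ell+1}|\le\lambda\big(|e_\ell|+|x_{\ell+1}-x_\ell|\big),\qquad\lambda=\sqrt{1-k/d}.\tag{13}$$

With $X=\max_{i\le\ell}\|x_i\|_4$, this gives $\max_{i\le\ell}\|e_i\|_4\le C(\sqrt\gamma+\gamma X)$. The recursion $x_{i+1}=(1-\gamma)x_i+\gamma e_i+\sqrt{2\gamma}Z_i$ gives $X\le C+\max_{i\le\ell}\|e_i\|_4$. Combining these, and then using (5), $\rho_0=\pi$ and Pinsker's inequality, we obtain for all $\ell$

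$$\|x_\ell\|_4\le C,\qquad\|e_\ell\|_4\le C\sqrt\gamma,\qquad TV(\rho_\ell,\pi)\le C\sqrt\gamma.\tag{14}$$

Set

$$q=d-k,\qquad\delta=\gamma^{1/2+1/q},\qquad\kappa=\log^{-2}(1/\gamma),\qquad I=f^{-1}([\delta,2\delta]).$$

The intervals $I$ and $f^{-1}([2\delta,4\delta])$ lie in $(0,1)$ and have lengths of order $\kappa$. A *refresh* is a step at which the first client sends its last coordinate. Fix $\ell\ge4/\gamma$, and call an index $i$ *admissible* if $1\le(\ell-i)\gamma\le3$.

**Step 1: a stale value survives.** Let $i$ be admissible. Condition on the history up to step $i$, and suppose that $z_i\in I$ and $\beta_i\in[\delta/2,3\delta]$. We claim that

$$\mathbb P\big(z_\ell\in[-2,-1]\text{ and there is no refresh in }(i,\ell]\big)\ge c\kappa.\tag{15}$$

Define $\tilde z_i=z_i$ and

$$\tilde z_{m+1}=\tilde z_m-\gamma\big(\tilde z_m-\min\{f(\tilde z_m),4\delta\}+\beta_i\big)+\sqrt{2\gamma}\,Z_m^d .$$

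Recall that $\delta\le\sqrt\gamma$. By Girsanov's theorem and Pinsker's inequality, the law of $(\tilde z_i,\dots,\tilde z_\ell)$ is within $C\sqrt\gamma$ in total variation of the Ornstein–Uhlenbeck process $e^{-s}(z_i+W_{e^{2s}-1})$ sampled on the grid.

Let $a=f^{-1}(4\delta)-z_i$, which is of order $\kappa$. That process stays below $f^{-1}(4\delta)$ as long as the Brownian motion $W$ stays below $a$. On the event that $W$ stays below $a$ up to time $\sigma$, the density of $W_\sigma$ is $\varphi_\sigma(x)-\varphi_\sigma(2a-x)$, where $\varphi_\sigma$ is the $\mathcal N(0,\sigma)$ density. This is at least $ca$ for $\sigma\in[e^2-1,e^6-1]$ and $x$ in a fixed compact subset of $(-\infty,0)$. Hence the event

$$E=\{f(\tilde z_m)\le4\delta\text{ for }i\le m\le\ell,\quad\tilde z_\ell\in[-2,-1]\}$$

has probability at least $c\kappa-C\sqrt\gamma$.

The event $E$ is determined by the variables $Z_m^d$. Condition on these as well, and suppose that $E$ holds. Up to the first refresh we have $z_m=\tilde z_m$ and $|v_m^d|\le4\delta$. A refresh then requires at least $q$ other entries of $v_m$ to have modulus at most $4\delta$. Given the past, these entries are independent Gaussians of variance $2\gamma$. So a refresh has conditional probability at most $C(\delta/\sqrt\gamma)^q=C\gamma$ per step. None occurs with probability at least $(1-C\gamma)^{3/\gamma}\ge c$. This proves (15).

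**Step 2: the interval $I$ is visited with a small residual.** We claim that, for a large constant $R$ and all admissible $i$, the event

$$G_i=\{z_i\in I,\quad|e_{i-1}|+\gamma|g_{i-1}|\le R\sqrt\gamma\}$$

has probability at least $c\kappa$.

Let $N=\lceil\gamma^{-1/2}\rceil\le i$. Iterating (13) and using (14) gives

$$|e_{i-1}|+\gamma|g_{i-1}|\le\sqrt{2\gamma}\sum_{m=1}^{N-1}\lambda^m|Z_{i-1-m}|+\xi,\qquad\mathbb E|\xi|\le C\gamma .$$

By (14), $z_{i-N}$ lies in the middle third of $I$ with probability at least $c\kappa$. The first term on the right is independent of $z_{i-N}$, and for large $R$ it is at most $(R-1)\sqrt\gamma$ with probability at least $1/2$. Finally, Markov's inequality gives

$$\mathbb P(|\xi|>\sqrt\gamma)+\mathbb P\big(|z_i-z_{i-N}|>|I|/3\big)\le C\sqrt\gamma+C\gamma^{1/4}/\kappa=o(\kappa).$$

This proves the claim.

**Step 3: a stale value is present.** We show that

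$$\mathbb P\big(z_\ell\in[-2,-1],\ \beta_\ell\ge\delta/2\big)\ge c\kappa^2.\tag{16}$$

Suppose first that, for some admissible $i$, the event $G_i\cap\{|v_i^d|<\delta/2\}$ carries at least half the probability of $G_i$. On this event $\beta_i\in[\delta/2,3\delta]$, whether or not step $i$ is a refresh. Then (15) gives (16).

Otherwise, $G_i\cap\{|v_i^d|\ge\delta/2\}$ has probability at least $c\kappa$ for every admissible $i$. This event is determined by the history up to step $i-1$ and by $Z_{i-1}^d$. Given these, and on this event, $v_i^1,\dots,v_i^q$ are independent Gaussians of variance $2\gamma$ whose means are at most $R\sqrt\gamma$ in modulus. So they are all smaller than $\delta/2$ in modulus with probability at least $c(\delta/\sqrt\gamma)^q=c\gamma$. In that case step $i$ is a refresh, and $\beta_i=f(z_i)\in[\delta,2\delta]$.

By (15), with probability at least $c\gamma\kappa^2$, the event in (16) holds and $i$ is the last refresh up to $\ell$. These events are disjoint for different $i$, and there are at least $1/\gamma$ admissible indices. Summing proves (16).

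**Step 4: the stale value biases the law.** Choose a smooth bounded $\phi$ such that $\phi'\ge0$ is supported in $[-3,0]$ and equals $1$ on $[-2,-1]$. Then $f\phi'=0$. Taylor's formula and (14) give

$$\mathbb E\phi(z_{\ell+1})-\mathbb E\phi(z_\ell)=\gamma\,\mathbb E\big[\phi''(z_\ell)-z_\ell\phi'(z_\ell)\big]-\gamma\,\mathbb E\big[\beta_\ell\phi'(z_\ell)\big]+\mathcal O(\gamma^2).$$

The function $\phi''-z\phi'$ is bounded and has mean zero under $\mathcal N(0,1)$. Since $\beta_\ell\ge0$, (16) gives $\mathbb E[\beta_\ell\phi'(z_\ell)]\ge c\delta\kappa^2$. Summing over $K\le\ell<K+\lceil1/\gamma\rceil$ yields

$$c\,\delta\kappa^2\le C\max_{K\le\ell\le K+\lceil1/\gamma\rceil}TV(\rho_\ell,\pi)+C\gamma .$$

As $q\ge3$, we have $\gamma=o(\delta\kappa^2)$. The theorem follows. ∎

## C Proofs of the lemmas

### C.1 Proof of Lemma 1

Let $t\in(\ell\gamma,(\ell+1)\gamma)$. Put $\zeta_i=x_{i+1}-x_i$ and $\gamma_i=\gamma$ for $i<\ell$. Put $\zeta_\ell=y-x_\ell$ and $\gamma_\ell=t-\ell\gamma$. Let

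$$\omega=(\zeta_0,S_1,\zeta_1,\dots,S_\ell,\zeta_\ell)$$

record the increments and the selected sets, and let $\mathbb W$ be its law when the drift is zero.

The inputs of the compressor, the residual $e$ and all the differences $w_i-x_0$ are functions of $\omega$ alone. So the selection probabilities given the increments do not depend on the drift or on $x_0$. We may also use $w=w_\ell$ as a coordinate in place of $x_0$. The density of $(w,\omega)$ with respect to $\mathrm dw\otimes\mathbb W$ is then

$$\Lambda(w,\omega)=\rho_0(x_0)\exp\Big(-\sum_{i=0}^\ell\Big(\frac12\langle g_i,\zeta_i\rangle+\frac{\gamma_i}4|g_i|^2\Big)\Big),\qquad g_i=\nabla F(w_i).$$

At fixed $\omega$, translating $w$ translates $x_0$ and every $w_i$. Therefore

$$\nabla_w\log\Lambda=-x_0-\frac12\sum_i\nabla^2F(w_i)(\zeta_i+\gamma_ig_i)=M .$$

Let $\sigma$ be the involution that negates $\zeta_i^j$ for all $i$ with $i\gamma\ge\tau_j$, and keeps the rest of $\omega$. It changes only signs in the inputs of the compressor, so it preserves $\mathbb W$. At fixed $w$, it preserves $x_0$, all the $w_i$, and the $e^i$ with $i\neq j$. It negates $e^j$ and $a^j$. Writing $\Lambda^\sigma(w,\omega)=\Lambda(w,\sigma\omega)$, we get $\Lambda^\sigma=\exp(2a^j)\Lambda$. Equivalently,

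$$\Lambda-\Lambda^\sigma=-(\Lambda+\Lambda^\sigma)\tanh a^j.\tag{17}$$

Under $\sigma$, the function $e^j\chi$ is odd and $e^j\chi\tanh a^j$ is even. Integrating (17) against $e^j\chi/2$ proves (6).

The density of $(y,\omega)$ is $\Gamma(y,\omega)=\Lambda(y-e(\omega),\omega)$. Let $\Gamma^\sigma(y,\omega)=\Gamma(y,\sigma\omega)$. Both have the same $y$-marginal $\rho$, and

$$\rho(y)\,\mathbb E[e^j\mid y]=\frac12\int e^j(\Gamma-\Gamma^\sigma)\,\mathrm d\mathbb W .$$

Since $\int(\sqrt\Gamma+\sqrt{\Gamma^\sigma})^2\mathrm d\mathbb W\le4\rho(y)$, Cauchy–Schwarz gives

$$\mathbb E\big(\mathbb E[e^j\mid y]\big)^2\le\iint(e^j)^2\big(\sqrt\Gamma-\sqrt{\Gamma^\sigma}\big)^2\,\mathrm dy\,\mathrm d\mathbb W .$$

Fix $\omega$, put $w=y-e(\omega)$, and let $w'$ be $w$ with $2e^j$ added to its $j$-th coordinate. Then $\Gamma=\Lambda(w,\omega)$ and $\Gamma^\sigma=\Lambda^\sigma(w',\omega)$. We compare both with $\Lambda(w',\omega)$. First,

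$$\int\Big(\sqrt{\Lambda(w,\omega)}-\sqrt{\Lambda(w',\omega)}\Big)^2\mathrm dw\le4(e^j)^2\int\big(\partial_j\sqrt\Lambda\big)^2\mathrm dw=(e^j)^2\int(M^j)^2\Lambda\,\mathrm dw .$$

Second, by (17),

$$\big(\sqrt\Lambda-\sqrt{\Lambda^\sigma}\big)^2\le\frac{(\Lambda-\Lambda^\sigma)^2}{\Lambda+\Lambda^\sigma}=(\Lambda+\Lambda^\sigma)\tanh^2a^j .$$

Combine the two bounds using $(A+B)^2\le2A^2+2B^2$, multiply by $(e^j)^2$, and integrate. This proves (7). ∎

### C.2 Proof of Lemma 2

Fix $t$ and let $G=\sup_{s\le t}\|g(s)\|_p$, which is finite by the linear growth of $\nabla F$.

For real random variables with $\mathbb E[Y\mid X]=0$, we have $\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2$ (Rio, 2009). Apply this to a uniformly chosen coordinate, and use Condition 3 of Definition 1. For $e_\ell=x_\ell-w_\ell$, Young's inequality then gives

$$[e_{\ell+1}]_p^2\le(1-\alpha)^{2/p}\Big(\big([e_\ell]_p+\gamma G\big)^2+C\gamma\Big)\le\Big(1-\frac\alpha p\Big)[e_\ell]_p^2+\frac{C\gamma^2G^2}\alpha+C\gamma .$$

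Since $e_0=0$, we get $[e(s)]_p\le C(\sqrt h+hG)$ at the grid times $s\le t$, and hence also between them.

By Itô's formula and Assumption 1,

$$\frac{\mathrm d}{\mathrm ds}\mathbb E|y|^p\le p\,\mathbb E\Big[|y|^{p-2}\Big(-\frac{m_0}2|y|^2+C(d+|e|^2)\Big)\Big].$$

So $\sup_{s\le t}\|y(s)\|_p\le C\big(\sqrt d+\sup_{s\le t}\|e(s)\|_p\big)$. Since $|g|\le L(\sqrt d+|y|+|e|)$, it follows that $G\le C\sqrt d\,(1+hG)$. For $h\le c/d$ this gives $G\le C\sqrt d$, and both claims follow. ∎

### C.3 Proof of Lemma 3

Put $\delta=dh\le1$, $N=\delta^{-1/4}$ and $t_0=(t-Nh)_+$. By Lemma 2, $[ge]_8\le C\sqrt\delta$. It therefore suffices to prove the first bound.

**Coordinates with $\tau_j<t_0$.** This case occurs only if $t_0>0$. Cut $[t_0,t]$ into $p$ equal intervals. On $\{\tau_j<t_0\}$, the increment of $\sqrt2B^j$ over such an interval $[s,s']$ is the $j$-th coordinate of

$$\xi=e(s')-e(s)+\int_s^{s'}g .$$

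We have $[\xi]_p\le C(\sqrt h+Nh\sqrt d)\le C\sqrt h$. Either all $p$ independent Brownian increments are at most $N^{1/4}\sqrt h$ in modulus, or $|\xi^j|$ exceeds this level for one of the intervals. The Gaussian density bound and Markov's inequality give

$$\frac1d\sum_j\mathbb P(\tau_j<t_0)\le CN^{-p/4}\le C\delta^6 .$$

We always have $|\tanh a^j-g^je^j/2|\le1+|g^je^j|$. By Hölder's inequality, these coordinates contribute at most $C\delta^{6/8}$ to the norm $[\cdot]_4$.

**Coordinates with $\tau_j\ge t_0$.** In this case

$$2a^j-g^j(t)e^j(t)=\int_{\tau_j}^t\big(g^j(s)-g^j(t_0)\big)\,\mathrm dy^j(s)-\big(g^j(t)-g^j(t_0)\big)e^j(t).$$

Since $w=y-e$, Lemma 2 gives $\|g(s)-g(t_0)\|_p\le C\sqrt{N\delta}$ on $[t_0,t]$. Bound the integral by twice the maximal modulus of the same integral started at $t_0$, and apply BDG to its martingale part. The resulting bound on the right-hand side, in the norm $[\cdot]_4$, is

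$$C\sqrt{N\delta}\,\big(\sqrt{Nh}+Nh\sqrt d+\sqrt h\big)\le CN\delta=C\delta^{3/4}.$$

To finish, use $|\tanh a-b|\le|a-b|+b^2$ with $b=g^je^j/2$. ∎

### C.4 Proof of Lemma 4

**Reduction to squared residuals.** Expand around $w$, and evaluate all functions at $w$:

$$D_t(\Phi)=\sum_j\mathbb E\big[e^j\langle\partial_j\nabla F,\Phi\rangle\big]+\sum_{i,j}\mathbb E\Big[e^ie^j\Big(\tfrac12\langle\partial_i\partial_j\nabla F,\Phi\rangle+\langle\partial_j\nabla F,\partial_i\Phi\rangle\Big)\Big]+\mathcal O(\gamma^{3/2}).$$

By (6) and Lemma 3, the terms with $i\ne j$ are $\mathcal O(\gamma^{3/2})$. For the same reasons, we may replace $e^j$ in the first sum by $-\frac12(e^j)^2\partial_jF$, with an error $\mathcal O(\gamma^{5/4})$. Hence

$$D_t(\Phi)=\sum_j\mathbb E\big[(e^j)^2G_j(w)\big]+\mathcal O(\gamma^{5/4}),\tag{18}$$

where

$$G_j=\tfrac12\big\langle\partial_j^2\nabla F-\partial_jF\,\partial_j\nabla F,\ \Phi\big\rangle+\langle\partial_j\nabla F,\partial_j\Phi\rangle .$$

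These functions satisfy $|G_j(x)|+|\nabla G_j(x)|\le C(1+|x|)$. Note that $\mathcal A\nabla F=\nabla(\Delta F-\frac12|\nabla F|^2)=-2\nabla\psi$. Integrating the last term of $G_j$ by parts therefore gives

$$\sum_j\int G_j\,\mathrm d\pi=\Big(\frac12-1\Big)\int\langle\mathcal A\nabla F,\Phi\rangle\,\mathrm d\pi=\int\langle\nabla\psi,\Phi\rangle\,\mathrm d\pi.\tag{19}$$

**Averaging.** Let $N=\lceil\gamma^{-1/2}\rceil$. If $\ell<N$, then $t\le1$, and the lemma holds because both terms in its statement are $\mathcal O(\gamma)$.

Suppose that $\ell\ge N$. Lemma 2 gives $\|w_\ell-w_{\ell-N}\|_p\le C\gamma^{1/4}$. So replacing $G_j(w)$ by $G_j(w_{\ell-N})$ in (18) costs $\mathcal O(\gamma^{5/4})$.

Let $P$ be the law of the path and the selections up to time $t$. Let $P'$ be their law when the drift is set to zero from step $\ell-N$ on. Then

$$H_{P'}(P)=\frac14\int_{(\ell-N)\gamma}^t\mathbb E|g(s)|^2\,\mathrm ds\le C\sqrt\gamma .$$

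Under $P'$, the sequence $e_i/\sqrt{2\gamma}$, $i\ge\ell-N$, is the residual chain. By Lemma 2 and (8), the variable $\xi=(e^j(t))^2G_j(w_{\ell-N})$ has second moment $\mathcal O(\gamma^2)$ under both laws. By (10), its two expectations differ by $\mathcal O(\gamma^{5/4})$.

Now condition on the history up to step $\ell-N$ and apply (1). The last partial step adds $2(t-\ell\gamma)$ to the variance, so

$$\mathbb E_{P'}\xi=\vartheta(t)\,\mathbb EG_j(w_{\ell-N})+\mathcal O(\gamma\lambda^N).$$

Finally, the crude bound $\mathbb E|r|^2\le L^2\mathbb E|e|^2\le C\gamma$ in (5) gives $H_\pi(\rho(t))\le C(e^{-\mu t}+\gamma)$. By (10),

$$\mathbb EG_j(w_{\ell-N})=\mathbb EG_j(y(t))+\mathcal O(\gamma^{1/4})=\int G_j\,\mathrm d\pi+\mathcal O\big(\gamma^{1/4}+e^{-\mu t/2}\big).$$

Summing over $j$ and using (18) and (19) proves the lemma. ∎

### C.5 Proof of Lemma 5

We use two known results. First, for a smooth drift with bounded derivatives, the Bismut–Elworthy–Li formula and its iterates (Elworthy and Li, 1994; Cerrai, 2001, Chapter 1) give

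$$\|\nabla^iP_s\chi\|_\infty\le Cs^{-i/2}\sup_x\operatorname{Var}\big(\chi(X_s)\mid X_0=x\big)^{1/2},\qquad0<s\le2,\quad i=1,2,3 .$$

This proves the first bound for $s\le2$. By Grönwall's inequality, the variance of $X_1$ is bounded uniformly in the starting point. So we also have $\|\nabla^iP_1\chi\|_\infty\le C\|\nabla\chi\|_\infty$.

Second, for a Lipschitz drift that is dissipative as in Assumption 1, Eberle (2016) proves $\|\nabla P_s\chi\|_\infty\le Ce^{-cs}\|\nabla\chi\|_\infty$. Writing $P_s=P_1P_{s-2}P_1$ now proves both bounds for $s\ge2$.

For $s\le2$, the first three derivatives of the flow $x\mapsto X_s$ are bounded, again by Grönwall's inequality. Differentiating $\mathbb E\phi(X_s)$ gives the second bound. ∎
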